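\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Order Condition for Neural Network Sieves\\ in Time Series Conditional Moment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sieve minimum distance fits a neural network to a conditional moment restriction through a finite list of instruments. We ask how long the list must be. Let the reduced form range over a norm ball of shallow ReLU networks on $[0,1]^d$, and put $a=3/(2d)$. Among all procedures that use $n$ outcomes only through $k$ instrumented sums, the minimax risk is, up to logarithms,
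\[
n^{-\frac{1+2a}{2+2a}}+k^{-(1+2a)}+\min\big\{(nk)^{-\frac{2a}{1+2a}},\ n^{-a}k^{-1/2}\big\}.
\]
Hence a network of the optimal size, with $p$ neurons, needs $p$ instruments when $d\le3$, $p^{4/3}$ when $d=4$, and $p^{2-9/d^2}$ when $d\ge5$. The lower bound allows a known first stage and sequentially chosen instruments. The upper bound uses random instruments drawn before the data are seen, and allows an unknown first stage and $\beta$-mixing data. We also show that under endogeneity and for $d\ge8$, the usual minimum distance estimator misses the optimal rate by a power of $n$, whatever its instruments and penalty. Off-policy evaluation and an ill-posed nonparametric instrumental variable model serve as examples.
\end{abstract}

\section{Introduction}

Let a stationary time series satisfy the conditional moment restriction
\begin{equation}\label{eq:cmr}
\E[\rho(Y_{t+1},h_0)\mid X_t]=0,
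\end{equation}
where $h_0$ is an unknown function and $X_t\in[0,1]^d$ collects the conditioning variables, possibly including lags. Two leading cases are nonparametric instrumental variable regression (NPIV) and the Bellman equation. \citet{CLW} estimate $h_0$ on a nonlinear sieve, such as a neural network. They replace \eqref{eq:cmr} by $k$ unconditional restrictions $\E\Psi_j(X_t)\rho(Y_{t+1},h_0)=0$ and minimize a quadratic form in the sample moments. Their theory asks the span of the instruments $\Psi_j$ to approximate every conditional mean $m(x,h)=\E[\rho(Y_{t+1},h)\mid X_t=x]$. Their simulations fit networks having more than a hundred weights with between 13 and 49 instruments.

This paper asks how many instruments a network needs. For a linear sieve with a smooth first stage, the answer is the classical order condition: about as many instruments as coefficients. For a network there are two natural guesses, and they are far apart. Suppose the conditional means fill a norm ball of shallow ReLU networks. The best squared error is then $n^{-(d+3)/(2d+3)}$, and it calls for $p=n^{d/(2d+3)}$ neurons. Counting parameters suggests $k\approx p$. Approximating the ball linearly to the same accuracy requires $k\approx p^{1+d/3}$, which exceeds the sample size once $d\ge5$.

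We determine the minimax risk for every pair $(n,k)$, up to logarithms, optimizing over both the instruments and the estimator. The number of instruments that is necessary and sufficient for the optimal rate turns out to be
\begin{equation}\label{eq:headline}
k\approx p\quad(d\le3),\qquad k\approx p^{4/3}\quad(d=4),\qquad k\approx p^{2-9/d^2}\quad(d\ge5).
\end{equation}
So the instruments need not approximate the conditional means, but the order condition suffices only in low dimension. In high dimension one needs nearly the square of the number of neurons.

The estimator that attains the bound keeps the instruments linear and fixed. It changes the way in which the conditional mean is recovered from the $k$ moments, using a network in place of a projection. Some such change is necessary. In a well-posed NPIV model with $d\ge8$, we show that the projection criterion is suboptimal for every $k$. Few instruments carry too little information, and many instruments pull the estimator toward least squares.

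\bigskip

Sieve minimum distance with linear instruments is developed in \citet{AC} and \citet{CP}, and is used with networks by \citet{CCT} and \citet{CLW}. The rate bounds of \citet{CP} and \citet{CLW} contain the bias and variance of a series first stage. On a ReLU ball these terms are at least of order $k^{-3/d}+k/n$, hence at least of order $n^{-3/(d+3)}$. Faster rates come from a first stage that is learned from all residuals, as in the adversarial estimator of \citet{DLMS}. We borrow their variational criterion, and their condition that the conditional means lie in the class of test functions. \citet{Kim} show that deep features in both stages can beat every fixed-feature linear estimator. None of these works determines what is lost by keeping only $k$ moments when the estimator is otherwise unrestricted. The approximation rates and linear widths of the ReLU ball are in \citet{SX}, and its regression rate is in \citet{PN}.

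Our question is also one of compression. \citet{YPW} show that kernel ridge regression stays optimal under a sketch whose size is the statistical dimension. By \eqref{eq:headline}, the analogous statement for ReLU networks is true exactly when $d\le3$. Measuring coarse scales fully and each fine scale at random is an idea of \citet{Don} and \citet{TD}. The resulting amplification of noise is described by \citet{AE}. For sparse vectors at a single scale, lower bounds are due to \citet{CD} and \citet{ACD}, and we adapt the argument of the latter. To our knowledge the joint rate in $(n,k)$ and the thresholds in \eqref{eq:headline} are new, even for regression with i.i.d.\ data.

Section \ref{sec:model} describes the network space, the class of procedures and the estimator. Section \ref{sec:rate} gives the rate of convergence. Section \ref{sec:number} gives the matching lower bound, the order condition and the result on projection criteria. Section \ref{sec:examples} treats reinforcement learning and NPIV, and Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

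\section{The model}\label{sec:model}

Write $Y_{t+1}=(y_{t+1},Z_t)$, where $y_{t+1}$ is a scalar outcome. We consider residuals
\[
\rho(Y_{t+1},h)=y_{t+1}-\mathcal Lh(Z_t),
\]
with $\mathcal L$ a known linear map. The true function belongs to a known class $\HH$. The first stage is the operator $Th(x)=\E[\mathcal Lh(Z_t)\mid X_t=x]$, so that $m(\cdot,h)=T(h_0-h)$. The loss is the population criterion
\[
Q(h)=\E\, m(X_t,h)^2 .
\]
Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^d$, and $|\cdot|$ is the Euclidean norm. Generic constants $c,C$ depend only on $d$ and the constants in the assumptions, where $C_0\ge 1$. We take $n\ge3$ and write $u\preceq v$ when $u\le C(\log n)^Cv$.

\subsection{The network space}

Let $\G$ be a dictionary of continuous functions on $[0,1]^d$, called neurons. Let $\F$ be the sup-norm closure of
\[
\Big\{\sum_j\theta_jg_j:\ g_j\in\G,\ \sum_j|\theta_j|\le1\Big\}.
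\]
Partition $[0,1]^d$ into $D_\ell=2^{\ell d}$ cubes of side $2^{-\ell}$, and fix an integer $q\ge1$. Let $V_\ell$ be the space of functions that are polynomials of degree at most $q$ on each cube, and let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$. Let $\osc_\ell g$ be the step function that equals $\inf_{u\in V_\ell}\sup_I|g-u|$ on each cube $I$.

\begin{assum}[approximation]\label{a:approx}
(i) The neurons are bounded by $C_0$. For $\epsilon\le1$, $\G$ is covered by $(C_0/\epsilon)^{C_0}$ sup-norm balls of radius $\epsilon$.

(ii) There is $a>0$ such that $\|\osc_\ell g\|\le C_0D_\ell^{-a}$ for all $g\in\G$ and $\ell\ge0$.
\end{assum}

The next assumption is used only for the lower bound. It says that the exponent $a$ cannot be improved.

\begin{assum}[richness]\label{a:rich}
For every integer $J\ge1$ there are $e_1,\dots,e_J\in C_0J^a\F$ such that, for all $\theta\in\mathbb R^J$,
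\[
C_0^{-1}|\theta|^2\le\Big\|\sum_j\theta_je_j\Big\|^2\le C_0|\theta|^2,\qquad \sup_x\sum_je_j(x)^2\le C_0J .
\]
\end{assum}

\begin{prop}\label{p:dict}
Assumptions \ref{a:approx} and \ref{a:rich} hold for the following dictionaries.

(i) Powers of ReLU, $\G_q=\{(v'x-b)_+^q:|v|=1,\ |b|\le2\sqrt d\}$, with $a=(2q+1)/(2d)$.

(ii) Fully connected ReLU networks of one fixed depth and width, with all parameters in $[-1,1]$, with $a=3/(2d)$.

(iii) Cosine neurons $(1+|\omega|)^{-s}\cos(\omega'x+b)$, $\omega\in\mathbb R^d$, $b\in\mathbb R$, for a fixed $s>0$, with $a=s/d$.
\end{prop}

We write $\F_q$ for the ball generated by $\G_q$. Case (iii) with $s=1$ is essentially the class of \citet{Bar}.

\subsection{Procedures with $k$ instruments}

Call $\{(X_t,Z_t)\}_{t\le n}$ the \emph{design}, and let $y\in\mathbb R^n$ be the vector of outcomes. A \emph{$k$-instrument procedure} observes the design and an independent random seed. For $i=1,\dots,k$ in turn, it chooses a vector $\psi_i\in\mathbb R^n$ as a measurable function of what it has observed so far, and then observes $\psi_i'y$. Finally it reports an estimator $\widehat h$.

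Fixed instruments correspond to $\psi_i=(\Psi_i(X_t))_{t\le n}$. The procedure then knows the sample moments $n^{-1}\sum_t\Psi_i(X_t)\rho(Y_{t+1},h)$ for every $h$. The class therefore contains the estimator of \citet{CLW} for every learning space and penalty, provided that the weighting function, tuning and tie-breaking make no further use of the outcomes. It also contains schemes that choose new instruments after looking at the old moments.

The target rate is
\begin{equation}\label{eq:R}
R(n,k)=n^{-\frac{1+2a}{2+2a}}+k^{-(1+2a)}+\min\big\{(nk)^{-\frac{2a}{1+2a}},\ n^{-a}k^{-1/2}\big\},\qquad 1\le k\le n .
\end{equation}

\subsection{Compressed instruments and the estimator}

Suppose $n$ is large and $k\ge\log^8n$; otherwise let $\widehat h$ be any element of $\HH$. Let $L$ be the smallest positive integer with $D_L^{-2a}\le R(n,k)$. Let $\ell_0$ be the largest $\ell\le L$ with $\dim V_\ell\le k/2$, and let $\kappa=\lfloor k/(2L)\rfloor$. The instruments are a basis of $V_{\ell_0}$ together with functions
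\[
\Psi_{\ell i},\qquad \ell_0<\ell\le L,\quad i\le\kappa .
\]
Each $\Psi_{\ell i}$ is a combination of an orthonormal basis of $V_\ell$ with $N(0,1)$ coefficients. All these coefficients are independent of each other and of the data. There are at most $k$ instruments.

Each network $f$ has a surrogate $\widetilde f$ in the span of the instruments. Let $f_\ell=\Pi_\ell f-\Pi_{\ell-1}f$. Let $\chi_\ell$ be the indicator of the union of those cubes of level $\ell$ that contain at least one $X_t$. Define
\[
\widetilde f=\Pi_{\ell_0}f+\sum_{\ell_0<\ell\le L}\Gamma_\ell(\chi_\ell f_\ell),\qquad
\Gamma_\ell u=\frac1\kappa\sum_{i\le\kappa}\langle u,\Psi_{\ell i}\rangle\Psi_{\ell i}.
\]
The criterion is
\begin{equation}\label{eq:Qn}
Q_n(h)=\sup_{f\in\F}\Big\{\frac2n\sum_{t=1}^n\widetilde f(X_t)\rho(Y_{t+1},h)-\|f\|^2\Big\}.
\end{equation}
It depends on the outcomes only through the sample moments of the instruments. The estimator $\widehat h\in\HH$ is any measurable selection, based on $Q_n$, with $Q_n(\widehat h)\le\inf_\HH Q_n+n^{-1}$.

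The usual criterion $n^{-1}\sum_t\widehat m(X_t,h)^2$ has the same variational form, with $f=\widetilde f$ running over the span of the instruments and with the empirical norm as the penalty. In \eqref{eq:Qn} the surrogate may be far from $f$ in norm. Only its sample moments have to be close to those of $f$. The factor $\chi_\ell$ leaves $f_\ell$ unchanged at the observations, and it reduces the error of compression at levels with more cubes than observations.

\section{Rates of Convergence}\label{sec:rate}

\begin{assum}[dependence]\label{a:mix}
The sequence $(Y_{t+1},X_t)$ is strictly stationary, with $\beta$-mixing coefficients $\beta(j)\le C_0e^{-j/C_0}$. The density $p_X$ of $X_t$ satisfies $C_0^{-1}\le p_X\le C_0$ on $[0,1]^d$.
\end{assum}

\begin{assum}[residuals]\label{a:res}
There are a function $F\ge1$ with $\E\exp\{F(Y_{t+1})/C_0\}\le C_0$ and a class $\mathcal R$ with the following properties in the norm $\|r\|_F=\sup|r|/F$. Every $r\in\mathcal R$ has $\|r\|_F\le1$. For $\epsilon\le1$, $\mathcal R$ is covered by $(C_0/\epsilon)^{C_0}$ balls of radius $\epsilon$. Every $\rho(\cdot,h)$, $h\in\HH$, is in the closed convex hull of $\mathcal R\cup-\mathcal R$.
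\end{assum}

In the examples $\HH$ is a norm ball of networks, and $\mathcal R$ consists of multiples of the outcome and of $\mathcal Lg$ for single neurons $g$. The outcome and the endogenous variable may be unbounded.

\begin{assum}[first stage]\label{a:first}
$T\HH\subset C_0\F$.
\end{assum}

This replaces the requirement that the conditional means be close to the span of the instruments. The operator $T$ is unknown and may be ill-posed.

\begin{thm}[Rate of convergence]\label{t:upper}
Under Assumptions \ref{a:approx} and \ref{a:mix}--\ref{a:first}, for all $1\le k\le n$,
\[
\E\, Q(\widehat h)\le C(\log n)^C R(n,k).
\]
The expectation is over the data and the instruments.
\end{thm}

The first term of \eqref{eq:R} is the rate available when all outcomes are used. The second is the error that $k$ moments leave even without noise. It is smaller by a factor $k$ than the squared error $k^{-2a}$ of linear approximation.

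The third term is the cost of compressing noisy data, and can be understood informally as follows. At resolution $J$, the ball contains $J$ nearly orthogonal functions of norm $J^{-a}$. On average $k$ instruments capture a share $k/J$ of each of them, so each coefficient is seen with variance $J/(nk)$ instead of $1/n$. The deterioration stops at $J=n$, because the sample has only $n$ dimensions. The risk on an $\ell_1$-ball of radius $J^{-a}$ at this noise level is about
\[
\min\Big\{J^{-2a},\ J^{-a}\sqrt{\min(J,n)/(nk)}\Big\}.
\]
When $a\ge1/2$ this decreases in $J$, and fine scales are harmless. When $a<1/2$ its maximum over $J$ is the third term.

\section{The Number of Instruments}\label{sec:number}

\subsection{A lower bound for all procedures}

As in \citet{CR}, we use a submodel with Gaussian reduced form errors.

\begin{assum}[Gaussian submodel]\label{a:gauss}
The design has a fixed law that satisfies Assumption \ref{a:mix}, and $\F\subset C_0T\HH$. The outcomes are $y_{t+1}=Th_0(X_t)+\varepsilon_{t+1}$, where $h_0\in\HH$ and the $\varepsilon_{t+1}$ are i.i.d.\ $N(0,1)$ and independent of the design.
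\end{assum}

\begin{thm}[Lower bound]\label{t:lower}
Under Assumptions \ref{a:rich} and \ref{a:gauss}, for all $1\le k\le n$, every $k$-instrument procedure satisfies
\[
\sup_{h_0\in\HH}\E\, Q(\widehat h)\ge c\,R(n,k)/\log^2n .
\]
\end{thm}

The bound holds for each such design separately, so the procedure may know $T$. Together with Theorem \ref{t:upper}, it shows that knowing the first stage and choosing the instruments sequentially gain at most logarithmic factors.

\subsection{The order condition}

Let $p_n=n^{1/(2+2a)}$, so that the first term of \eqref{eq:R} equals $p_n/n=p_n^{-(1+2a)}$. For $\F_q$, networks with $p$ neurons have squared approximation error of order $p^{-(1+2a)}$ \citep{SX}. Thus $p_n$ is the number of neurons that balances bias and variance.

\begin{cor}[Order condition]\label{c:order}
Let Assumptions \ref{a:approx} and \ref{a:rich} hold. Consider a family of laws that satisfies Assumptions \ref{a:mix}--\ref{a:first} with common constants and contains a submodel as in Assumption \ref{a:gauss}. Its minimax risk over $k$-instrument procedures is $R(n,k)$ up to powers of $\log n$. For $k\asymp p_n^{\tau}$, this risk is $\preceq p_n/n$ if and only if
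\[
\tau\ge\tau^*=\max\Big\{1,\ \min\Big\{\frac1{2a},\ 2-4a^2\Big\}\Big\}.
\]
For $\tau<\tau^*$ it is larger by a positive power of $n$.
\end{cor}

The transitions occur at $2a=1$ and $2a=(\sqrt5-1)/2$. Table \ref{tab} lists the three regimes.

\begin{table}[ht]
\centering
\caption{Instruments needed for the optimal rate, up to logarithms.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $2a\ge1$ & $\frac{\sqrt5-1}2\le2a<1$ & $2a<\frac{\sqrt5-1}2$\\
\midrule
Number of instruments & $p_n$ & $p_n^{1/(2a)}$ & $p_n^{2-4a^2}$\\
ReLU ball $\F_1$, $2a=3/d$ & $d\le3$ & $d=4$ & $d\ge5$\\
Cubic ball $\F_3$, $2a=7/d$ & $d\le7$ & $8\le d\le11$ & $d\ge12$\\
\bottomrule
\end{tabular}
\end{table}

The failure of the order condition is not caused by having too many parameters. For $\F_q$ and $k\le p_n^2$, the functions used to prove the third term of the lower bound have only $O(p_n)$ neurons.

The rate also locates the curse of dimensionality. Ignore logarithms, and ask for risk $\epsilon^2$ on $\F_1$ with $k=\epsilon^{-b}$ instruments. The second term of \eqref{eq:R} is small enough in every dimension once $b\ge2$. The third term requires
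\[
n\ge\epsilon^{-\min\{2-b+2d/3,\ (4-b)d/3\}} .
\]
For each $b<4$ the exponent grows linearly in $d$. On the other hand, $k=n=\epsilon^{-4}$ suffices in every dimension.

\subsection{Projection criteria}

We now return to the estimator of \citet{CLW} with identity weighting. Take the NPIV residual $y_{t+1}-h(W_t)$ and $\HH=\F_1$. Let $(X_t,W_t)$ be i.i.d., with $X_t$ uniform on $[0,1]^d$. With probability $1/2$ let $W_t=X_t$, and otherwise let $W_t$ be an independent uniform draw. Then $Th=(h+\int h)/2$, so the problem is well-posed. Let $\mathcal P$ consist of the laws with this design and
\[
y_{t+1}=\mu(X_t,W_t)+\varepsilon_{t+1},\qquad|\mu|\le3\sqrt d,
\]
that satisfy \eqref{eq:cmr} for some $h_0\in\F_1$. The errors are as in Assumption \ref{a:gauss}. Corollary \ref{c:order} applies to $\mathcal P$. In particular, \eqref{eq:Qn} attains $n^{-(d+3)/(2d+3)}$ up to logarithms once $k\ge p_n^{\tau^*}$.

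Let $P_n$ be any $n\times n$ orthogonal projection of rank $k$ that is determined by $X_1,\dots,X_n$ and the seed. Let $\HH_n\subset C_0\F_1$ be any learning space, convex or not, and let $\mathrm{pen}$ be any penalty. Neither may depend on the outcomes. Write $h(W)=(h(W_t))_{t\le n}$. Let $\check h\in\HH_n$ be a function of the design, the seed and $P_ny$ that minimizes
\begin{equation}\label{eq:smd}
n^{-1}|P_n\{y-h(W)\}|^2+\mathrm{pen}(h)
\end{equation}
to within $n^{-1}$.

\begin{thm}[Suboptimality for every instrument space]\label{t:smd}
Let $d\ge8$. There is $c_d>0$ such that, for all large $n$, all $k\le n$ and all choices of $P_n$, $\HH_n$ and $\mathrm{pen}$,
\[
\sup_{\mathcal P}\E\, Q(\check h)\ge n^{c_d}\, n^{-\frac{d+3}{2d+3}}.
\]
If $k\ge n^{1/2+2/d}\log n$, the left side is at least $c\min\{n^{-4/d},k/n\}/\log^2n$.
\end{thm}

The mechanism is the familiar many-instrument bias of two stage least squares. What Theorem \ref{t:lower} adds is that this bias cannot be avoided by using fewer, better chosen instruments.

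\section{Examples}\label{sec:examples}

\subsection{Reinforcement learning}

Let $X_t=(S_t,A_t)\in[0,1]^d$ be the state and action, and let $y_{t+1}$ be the reward. The action value function of a target policy $\pi$, with discount factor $\gamma\in[0,1)$, satisfies \eqref{eq:cmr} with $Z_t=(X_t,S_{t+1})$ and
\[
\mathcal Lh(Z_t)=h(X_t)-\gamma\int h(S_{t+1},u)\pi(u\mid S_{t+1})\,du .
\]
Take $\HH=C_1\F_1$. The case $\gamma=0$ is nonparametric regression.

\begin{assum}\label{a:rl}
Assumption \ref{a:mix} holds, $\E\exp(|y_{t+1}|/C_1)\le C_1$, and $\pi\le C_1$. The transition density satisfies $p(s\mid\cdot)\in C_1\F_1$ for every next state $s$.
\end{assum}

\begin{prop}\label{p:rl}
Under Assumption \ref{a:rl}, Theorem \ref{t:upper} applies with $\F=\F_1$ and $a=3/(2d)$. Theorem \ref{t:lower} applies to each such design with Gaussian rewards. Moreover $Q(h)\asymp\|h-h_0\|^2$.
\end{prop}

Thus \eqref{eq:headline} is the number of instruments needed to estimate the action value function at the optimal rate in mean square.

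\subsection{The NPIV model}

Let $\mathcal Lh(Z_t)=h(W_t)$, with $W_t=X_t+U_t\in\mathbb R^d$. Let $\HH$ be the ball generated by the neurons $(v'w-b)_+$, $|v|=1$, $|b|\le2\sqrt d$, closed in the norm $\sup_w|h(w)|/(1+|w|)$.

\begin{assum}\label{a:npiv}
Assumption \ref{a:mix} holds and $\E\exp(|y_{t+1}|/C_1)\le C_1$. The error $U_t$ is independent of $X_t$ and has the multivariate Laplace law, with characteristic function $(1+|\omega|^2)^{-1}$.
\end{assum}

Here the endogenous variable is unbounded, and $T$ smooths by two derivatives. The estimator uses the law of $U_t$ only through the choice of $\F$.

\begin{prop}\label{p:npiv}
Under Assumption \ref{a:npiv}, Theorem \ref{t:upper} applies with $\F=\F_3$ and $a=7/(2d)$. Theorem \ref{t:lower} applies to each such design with Gaussian reduced form errors.
\end{prop}

For the loss $Q$, this amount of ill-posedness extends the range in which the order condition suffices from $d\le3$ to $d\le7$.

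\section{Conclusion}\label{sec:conclusion}

We have found the minimax risk of network estimation in conditional moment restrictions as a function of both the sample size and the number of instruments. The instruments need not approximate the first stage. Their number must nevertheless exceed the number of neurons by a power when $a<1/2$, and it approaches the square of that number as the dimension grows.

The bounds match only up to logarithms, and we make no claim about the cost of computing \eqref{eq:Qn}. The results concern residuals that are linear in $h$, so quantile restrictions are not covered. The lower bounds do not cover weights estimated from squared residuals. Theorem \ref{t:smd} leaves open the dimensions $d\le7$, and it does not identify the best rate that a projection criterion can reach.

\appendix

\section{Concentration for $\beta$-mixing observations}

Call a bound \emph{likely} if, for every $A>0$, it holds with probability at least $1-n^{-A}$ for large $n$, with constants that may depend on $A$. Polynomially many likely bounds with common constants are jointly likely. Let $\nu_n(u)=n^{-1}\sum_t\{u(Y_{t+1},X_t)-\E u\}$.

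\begin{lem}\label{l:conc}
Let Assumption \ref{a:mix} hold.

(i) For a bounded function $u$, it is likely that
\[
|\nu_n(u)|\le C\log^2n\,\{(\E u^2/n)^{1/2}+\|u\|_\infty/n\}.
\]

(ii) Under Assumption \ref{a:res}, for $r\in\mathcal R$ and a bounded function $u$ of $X_t$, it is likely that
\[
|\nu_n(ur)|\le C\log^3n\,\{\|u\|/\sqrt n+\|u\|_\infty/n\}.
\]

(iii) Let $J\le n$, and let $e_1,\dots,e_J$ satisfy the two upper bounds displayed in Assumption \ref{a:rich}. The $n\times J$ matrix $M=(e_j(X_t))$ satisfies $\E\|M\|_{\rm op}^2\le Cn\log^2n$.
\end{lem}

\begin{proof}
Split $\{1,\dots,n\}$ into $b=\lceil A'\log n\rceil$ arithmetic progressions with difference $b$. By the coupling lemma of \citet{Ber}, the observations in one progression coincide with an i.i.d.\ sample except on an event of probability at most $n\beta(b)$. This is below any prescribed power of $1/n$ when $A'$ is large. Bernstein's inequality on each progression gives (i).

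For large $A'$, it is likely that $\max_tF(Y_{t+1})\le A'\log n$, and also $\E F1\{F>A'\log n\}\le1/n$. Applying (i) to $ur1\{F\le A'\log n\}$ gives (ii).

For independent positive semidefinite $J\times J$ matrices $S_t$ of norm at most $K$,
\[
\E\Big\|\sum_tS_t\Big\|_{\rm op}\le2\Big\|\sum_t\E S_t\Big\|_{\rm op}+K\log J
\]
\citep[Theorem 5.1.1]{Tro}. Take $S_t$ to be the outer product of the $t$th row of $M$. Then $K=C_0J$ and $\|\E S_t\|_{\rm op}\le C$. Each progression contributes at most $C\{n/b+J\log J+n^2J\beta(b)\}$. Summing over the progressions gives (iii).
\end{proof}

\section{Proof of Proposition \ref{p:dict}}

\textbf{Step 1: approximation.} In cases (i) and (ii), the neurons are Lipschitz in a bounded parameter of fixed dimension, which gives the covering bound. A neuron is a polynomial of degree at most $q$ on every cube that avoids a bounded number of hyperplanes, with $q=1$ in case (ii). The remaining cubes of level $\ell$ have total volume $O(2^{-\ell})$, and on them $\osc_\ell g\le C2^{-\ell q}$. Hence $\|\osc_\ell g\|\le C2^{-\ell(q+1/2)}$.

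In case (iii), take $q\ge s$. Then
\[
\osc_\ell g\le C(1+|\omega|)^{-s}\min\{1,(2^{-\ell}|\omega|)^{q+1}\}\le C2^{-\ell s}.
\]
The covering bound follows because neurons with $|\omega|\ge\epsilon^{-1/s}$ are within $\epsilon$ of zero.

\textbf{Step 2: the functions $e_j$.} By passing to subsets, it suffices to verify Assumption \ref{a:rich} for one $J\asymp N^d$ for each large integer $N$. In case (iii) use $\sqrt2\cos(2\pi j'x)$, $j\in\{1,\dots,N\}^d$. The dictionary in (ii) contains a multiple of $\G_1$, so only case (i) remains. We use ridge functions with vanishing moments, as \citet{SX} do. Put $K=q+1+d$ and
\[
\phi(u)=\sum_{i=0}^K(-1)^i\binom Ki(u-i)_+^q .
\]
This is a nonzero multiple of the $d$th difference of a B-spline. It is supported on $[0,K]$ and is orthogonal to polynomials of degree less than $d$. Move the origin to the center of the cube. Let $\mathcal V$ be a maximal set of directions at mutual angles at least $A/N$ in a fixed cap of angular radius $\pi/8$, where the constant $A\ge1$ is chosen below. For $v\in\mathcal V$ and $0\le i<\lfloor N/(8K)\rfloor$, define
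\[
e_{v,i}(x)=\sqrt N\,\phi(Nv'x-iK).
\]
There are $J\asymp N^d$ of these functions, and each lies in $CN^{q+1/2}\F_q$. Functions with the same $v$ have nonoverlapping supports, so $\sum e_{v,i}^2\le CN|\mathcal V|\le CJ$.

\textbf{Step 3: near orthogonality.} Take smooth compactly supported weights $0\le w_-\le1_{\rm cube}\le w_+$, with $w_-=1$ on the ball of radius $1/4$. Let $w$ be either of them. Then $c\le\int e_{v,i}^2w\le C$, with constants that do not depend on $A$.

Let $\bar v=v\cos\vartheta+z\sin\vartheta$ be another direction in $\mathcal V$, where $z$ is a unit vector orthogonal to $v$. On a line parallel to $z$ the function $e_{v,i}$ is constant. By a change of variables, Taylor's formula for $w$ and the vanishing moments, the integral of $e_{\bar v,j}w$ along that line is $O(\sqrt N(N\vartheta)^{-d-1})$. Integrating $|e_{v,i}|$ over the other coordinates contributes $O(N^{-1/2})$. Hence
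\[
\Big|\int e_{v,i}e_{\bar v,j}w\Big|\le C(N\vartheta)^{-d-1}.
\]
On the support of $w$ we have $|v'x-\bar v'x|\le C\vartheta$, so at most $CN\vartheta$ values of $j$ give a nonzero integral. At most $C2^{l(d-1)}$ directions have $2^lA\le N\vartheta<2^{l+1}A$. The absolute off-diagonal entries in any row of the Gram matrix therefore sum to at most
\[
C\sum_{l\ge0}2^{l(d-1)}(2^lA)^{-d}\le CA^{-d}.
\]
For large $A$, the eigenvalues of both Gram matrices are bounded away from zero and infinity. The Gram matrix on the cube lies between them. \qed

We also record a fact for later use. Let $\varphi$ be a function on $[-\sqrt d,\sqrt d]$ with $\varphi^{(q-1)}$ absolutely continuous and $\varphi^{(q)}$ of bounded variation. For a unit vector $v$,
\begin{equation}\label{eq:ridge}
\varphi(v'\cdot)\in C\Big\{\max_{i\le q}\|\varphi^{(i)}\|_\infty+{\rm TV}(\varphi^{(q)})\Big\}\F_q .
\end{equation}
Indeed, by Taylor's formula $\varphi(u)$ is a polynomial of degree at most $q$ plus $\int(u-b)_+^q\,d\varphi^{(q)}(b)/q!$. The polynomial is a combination of $q+1$ neurons with fixed distinct offsets in $[-2\sqrt d,-\sqrt d]$.

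\section{Proof of Theorem \ref{t:upper}}

Write $R=R(n,k)$ and $m_h=m(\cdot,h)\in2C_0\F$. Since $Q\le C$ on $\HH$ and $R\ge k^{-1-2a}$, we may assume that $n$ is large and $k\ge\log^8n$. We have $n^{-1}\le R\le3$ and $D_L\le CR^{-1/(2a)}$. Hence $L\le C\log n$ and $\kappa\ge ck/\log n$, and
\begin{equation}\label{eq:levels}
D_\ell\ge ck,\qquad D_\ell^{-2a}\ge c/n\qquad\text{for }\ell_0<\ell\le L .
\end{equation}
Sums over $\ell$ below run over this range, which may be empty.

By scaling, $V_\ell$ has an orthonormal basis of functions that are each supported on one cube and bounded by $C\sqrt{D_\ell}$. So $\Pi_\ell$ is bounded in sup norm on each cube, uniformly in $\ell$, and $|g-\Pi_\ell g|\le C\osc_\ell g$. Consequently
\begin{equation}\label{eq:approx}
|g_\ell|\le C\osc_{\ell-1}g\quad(g\in\G),\qquad\|f-\Pi_\ell f\|\le CD_\ell^{-a}\quad(f\in\F).
\end{equation}
Let $\delta^2=R\log^{A_0}n$, where $A_0$ is a large constant, and let $\F(\delta)=\{f\in\F:\|f\|\le\delta\}$. The constants implicit in $\preceq$ below do not depend on $A_0$.

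\textbf{Step 1: decomposition.} For a function $r$ of $Y_{t+1}$, define $\zeta_\ell(r)\in V_\ell$ by $\langle u,\zeta_\ell(r)\rangle=\nu_n(ur)$ for all $u\in V_\ell$. With $\rho_h=\rho(\cdot,h)$,
\[
\frac1n\sum_tu(X_t)\rho_h(Y_{t+1})=\langle u,\Pi_\ell(p_Xm_h)+\zeta_\ell(\rho_h)\rangle,\qquad u\in V_\ell .
\]
Since $\chi_\ell(X_t)=1$, at the observations we have $\widetilde f=\Pi_Lf+\sum_\ell(\Gamma_\ell-I)(\chi_\ell f_\ell)$. Therefore
\begin{equation}\label{eq:dec}
\frac1n\sum_t\widetilde f(X_t)\rho_h(Y_{t+1})=\langle\Pi_Lf,p_Xm_h\rangle+B(f,m_h)+N(f,\rho_h),
\end{equation}
where $B$ and $N$ are the bilinear forms
\begin{align*}
B(f,u)&=\sum_\ell\langle(\Gamma_\ell-I)(\chi_\ell f_\ell),\Pi_\ell(p_Xu)\rangle,\\
N(f,r)&=\nu_n(r\Pi_Lf)+\sum_\ell\langle(\Gamma_\ell-I)(\chi_\ell f_\ell),\zeta_\ell(r)\rangle .
\end{align*}

\textbf{Step 2: the sampling error.} Choose a level $\ell_*$ with $D_{\ell_*}\asymp p_n=n^{1/(2+2a)}$. All spaces that we use have dimension polynomial in $n$. It is likely that $\max_tF(Y_{t+1})\le n$ and that $\|\Psi_{\ell i}\|^2\le n\dim V_\ell$ for all $\ell,i$. On that event, the linear and bilinear maps considered in this step and the next have norms at most $n^{C}$ with respect to $\|f\|_\infty$ and $\|r\|_F$. Take nets in $\G$ and $\mathcal R$ whose mesh is a sufficiently high power of $1/n$. They have polynomial size. A bound for one of these maps on the nets extends, by convexity and with an added $n^{-2}$, to all $f\in\F$ and all $r=\rho_h$.

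Let $\ell\le\max(L,\ell_*)$, and let $r$ be in the net. For each local basis function $u$ of $V_\ell$, Lemma \ref{l:conc}(ii) gives $\nu_n(ur)^2\preceq n^{-1}+D_\ell n^{-2}$. If $D_\ell\le n$, sum this bound over the basis. If $D_\ell>n$, sum it over the at most $n$ occupied cubes. On the empty cubes $\nu_n(ur)=-\E ur$, and by Bessel's inequality these terms contribute at most $\|p_X\E[r\mid X_t=\cdot]\|^2\le C$. In both cases it is likely that
\begin{equation}\label{eq:zeta}
\|\zeta_\ell(r)\|^2\preceq D_\ell/n .
\end{equation}
For $g\in\G$, the function $(\Pi_L-\Pi_{\ell_*})g$ is bounded by $C$. If $\ell_*\le L$, its norm is at most $Cp_n^{-a}$. In that case write
\[
\nu_n(\rho_h\Pi_Lf)=\langle\Pi_{\ell_*}f,\zeta_{\ell_*}(\rho_h)\rangle+\nu_n\{\rho_h(\Pi_L-\Pi_{\ell_*})f\}.
\]
Apply \eqref{eq:zeta} to the first term, and Lemma \ref{l:conc}(ii) on the nets to the second. Since $p_n/n=p_n^{-a}n^{-1/2}\le R$, it is likely that
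\begin{equation}\label{eq:samp}
\sup_{f\in\F(\delta),\,h\in\HH}|\nu_n(\rho_h\Pi_Lf)|\preceq\delta\sqrt R+R .
\end{equation}
If $\ell_*>L$, the same bound follows directly from \eqref{eq:zeta} at level $L$.

\textbf{Step 3: compression of the noise.} Let $g$ be in the net and $\ell_0<\ell\le L$. The function $o=\osc_{\ell-1}g$ is bounded, and it is constant on cubes of level $\ell$. By \eqref{eq:approx},
\[
\|\chi_\ell g_\ell\|^2\le C\min\Big\{\|o\|^2,\ D_\ell^{-1}\sum_to(X_t)^2\Big\}.
\]
By Lemma \ref{l:conc}(i) and \eqref{eq:levels}, it is likely that $\sum_to(X_t)^2\preceq nD_\ell^{-2a}$. Thus
\begin{equation}\label{eq:occ}
\|\chi_\ell g_\ell\|^2\preceq D_\ell^{-2a}\min\{1,n/D_\ell\}.
\end{equation}
Now condition on the data. For fixed $u,v\in V_\ell$, the quantity $\langle(\Gamma_\ell-I)u,v\rangle$ is an average of $\kappa$ independent centered products of Gaussian variables. By Bernstein's inequality, it is likely to be at most $C\|u\|\|v\|\kappa^{-1/2}\log n$ in absolute value. Use \eqref{eq:zeta} and \eqref{eq:occ} on the nets, and extend by convexity. We obtain
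\[
\sup_{f\in\F,\,h\in\HH}|\langle(\Gamma_\ell-I)(\chi_\ell f_\ell),\zeta_\ell(\rho_h)\rangle|\preceq s_\ell+n^{-2},\qquad s_\ell=D_\ell^{-a}\sqrt{\frac{\min(D_\ell,n)}{nk}} .
\]

We claim that $s_\ell\le CR$. If $a\ge1/2$, then \eqref{eq:levels} gives $s_\ell\le Ck^{-a}n^{-1/2}$. This is at most $Cp_n/n$ when $k\ge p_n$, and at most $Ck^{-1-2a}$ when $k\le p_n$. If $a<1/2$, then $s_\ell$, as a function of $D_\ell$, is largest at $D_\ell=n$. So $s_\ell\le n^{-a}k^{-1/2}$. Also
\[
s_\ell\le D_L^{1/2-a}(nk)^{-1/2}\le CR\cdot R^{-\frac{1+2a}{4a}}(nk)^{-1/2},
\]
which is at most $CR$ whenever $R\ge(nk)^{-2a/(1+2a)}$. Since $R$ is at least one of the two entries of the minimum in \eqref{eq:R}, the claim follows. Together with \eqref{eq:samp}, for large $A_0$ it is likely that
\begin{equation}\label{eq:N}
\sup_{f\in\F(\delta),\,h\in\HH}|N(f,\rho_h)|\le\delta^2/\log n .
\end{equation}

\textbf{Step 4: compression of the signal.} We use the matrix deviation inequality of \citet{LMPV}. Let $G$ have $\kappa$ rows and independent $N(0,1)$ entries. Let $S$ be a bounded symmetric set, with Gaussian width $w(S)=\E\sup_{u\in S}\xi'u$, $\xi\sim N(0,I)$. Then, with probability at least $1-2e^{-z^2}$,
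\[
\sup_{u\in S}\big||Gu|-\sqrt\kappa|u|\big|\le C\Big\{w(S)+z\sup_{u\in S}|u|\Big\}.
\]
Given the data, $A_\ell^\pm f=\chi_\ell f_\ell\pm\Pi_\ell(p_Xf)$ are fixed linear maps from $L^2$ into $V_\ell$, of norm at most $1+C_0$. Choose $\ell_1$ with $D_{\ell_1}\asymp k/\log^7n$, so that $D_{\ell_1}\ge c\log n$. Split $f=\Pi_{\ell_1}f+(f-\Pi_{\ell_1}f)$. For $f\in\F(\delta)$, the first part lies in a ball of radius $\delta$ and dimension $O(D_{\ell_1})$. Up to a negligible error, the second part lies in the convex hull of polynomially many functions of norm $O(D_{\ell_1}^{-a})$. Hence
\[
w(A_\ell^\pm\F(\delta))\le C\big\{\delta D_{\ell_1}^{1/2}+D_{\ell_1}^{-a}\sqrt{\log n}\big\}.
\]
Take $z$ of order $\sqrt{\log n}$. For large $A_0$ it is likely that, for all $u\in A_\ell^\pm\F(\delta)$,
\[
\big|\langle\Gamma_\ell u,u\rangle^{1/2}-\|u\|\big|\le\frac{C\delta}{\log^3n}+C(\log n)^Ck^{-1/2-a}\le\frac{C\delta}{\log^3n}.
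\]
So $|\langle(\Gamma_\ell-I)u,u\rangle|\le C\delta^2/\log^3n$ for these $u$. Polarizing and summing over $\ell$ gives
\begin{equation}\label{eq:B}
\sup_{f\in\F(\delta)}|B(f,f)|\le\delta^2/\log n .
\end{equation}

\textbf{Step 5: completion.} Work on the event where \eqref{eq:N} and \eqref{eq:B} hold. By rescaling $f$, we have $|N(f,\rho_{h_0})|\le\delta\max(\delta,\|f\|)/\log n$ for all $f\in\F$. Since $m_{h_0}=0$, \eqref{eq:dec} gives $Q_n(h_0)\le2\delta^2/\log n$.

Suppose $\|m_h\|\ge4C_0\delta$. Then $f=\delta m_h/\|m_h\|$ belongs to $\F(\delta)$. By \eqref{eq:approx} and the choice of $L$,
\[
\langle\Pi_Lf,p_Xf\rangle+B(f,f)\ge\delta^2/C_0-C\delta\sqrt R-\delta^2/\log n\ge\delta^2/(2C_0).
\]
The right side of \eqref{eq:dec} is therefore at least $2\delta^2-\delta^2/\log n\ge\delta^2$. Hence $Q_n(h)\ge\delta^2>Q_n(h_0)+n^{-1}$, and $h\ne\widehat h$. We conclude that $Q(\widehat h)\le C\delta^2$ with probability at least $1-n^{-1}$. Since $Q\le C$ and $n^{-1}\le R$, the theorem follows. \qed

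\section{Proofs for Section \ref{sec:number}}

\subsection{Proof of Theorem \ref{t:lower}}

\textbf{Step 1: reduction.} We may assume that $\psi_1,\dots,\psi_k$ are orthonormal. Indeed, Gram--Schmidt loses no information, and a redundant vector can be replaced by a new direction. Given everything observed before step $i$, the variable $\psi_i'\varepsilon$ is then $N(0,1)$, by induction and rotation invariance.

Take $e_1,\dots,e_J$ from Assumption \ref{a:rich}. Let $M=(e_j(X_t))$, with columns $M_j$. Let $\mathbb P_\theta$ be the law of everything the procedure observes when $y=M\theta+\varepsilon$. If
\begin{equation}\label{eq:l1}
\sum_j|\theta_j|\le C_0^{-2}J^{-a},
\end{equation}
then $\sum_j\theta_je_j=Th_0$ for some $h_0\in\HH$. Let $\widehat\theta$ be the coefficient vector of the projection of $T\widehat h$ onto the span of the $e_j$. Then $Q(\widehat h)\ge C_0^{-2}|\widehat\theta-\theta|^2$.

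\textbf{Step 2: a sparse prior.} This step follows the idea of \citet{ACD}. Let $J=sb\le n$, and divide the coordinates into $s$ blocks of size $b$. Draw the blocks independently. With probability $1/2$ a block is zero. Otherwise one uniformly chosen coordinate equals $\lambda$, and the others are zero.

If $\theta$ and $\bar\theta$ differ by $\lambda$ in coordinate $j$ only, the chain rule gives
\[
{\rm KL}(\mathbb P_\theta,\mathbb P_{\bar\theta})=\frac{\lambda^2}2\E_\theta\sum_{i\le k}(\psi_i'M_j)^2 .
\]
For a block $I$, let $\mathbb P_I^0$ and $\mathbb P_I^1$ be the laws of the observations given that $\theta_I$ is zero and nonzero, respectively. By joint convexity of the divergence, and because $\theta_I=0$ has probability $1/2$,
\[
{\rm KL}(\mathbb P_I^0,\mathbb P_I^1)\le\frac{\lambda^2}{2b}\sum_{j\in I}\E\Big[\sum_i(\psi_i'M_j)^2\,\Big|\,\theta_I=0\Big]\le\frac{\lambda^2}{b}\sum_{j\in I}\E\sum_i(\psi_i'M_j)^2 .
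\]
Orthonormality gives $\sum_{i,j}(\psi_i'M_j)^2\le\min(J,k)\|M\|_{\rm op}^2$. By Lemma \ref{l:conc}(iii), the average of the divergences over the blocks is at most $C\lambda^2\min(J,k)\,n\log^2n/J$. Choose
\[
\lambda^2=c\min\Big\{\frac{J^{-2a}}{s^2},\ \frac{J}{\min(J,k)\,n\log^2n}\Big\},
\]
with $c$ so small that \eqref{eq:l1} holds and the average divergence is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Hence the tests $1\{|\widehat\theta_I|\ge\lambda/2\}$ are wrong on at least $s/4$ blocks in expectation. On each such block $|\widehat\theta_I-\theta_I|\ge\lambda/2$. Therefore
\begin{equation}\label{eq:sparse}
\sup_{h_0}\E Q(\widehat h)\ge\frac c{\log^2n}\min\Big\{\frac{J^{-2a}}s,\ \frac{sJ}{n\min(J,k)}\Big\}.
\end{equation}

\textbf{Step 3: the first and third terms.} Taking $b=1$ and $s=\lfloor p_n\rfloor$ in \eqref{eq:sparse} gives the first term of \eqref{eq:R}. If $k\le n^{2a}$, take $s=1$ and $b=\lfloor(nk)^{1/(1+2a)}\rfloor\le n$. The minimum in \eqref{eq:sparse} is then at least $c(nk)^{-2a/(1+2a)}$. If $k>n^{2a}$, take $s=\lfloor n^{-a}\sqrt k\rfloor$ and $b=\lfloor n/s\rfloor$. Then $n/2\le J\le n$, and the minimum is at least $cn^{-a}k^{-1/2}$. This gives the third term.

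\textbf{Step 4: the second term.} We use a Gaussian prior, as in \citet{Hei}. Let $J=2k+100$ and $\theta\sim N(0,\sigma^2I_J)$, where $\sigma=J^{-1-a}/(2C_0^2)$. By Markov's inequality, \eqref{eq:l1} holds with probability at least $3/4$. Given the observations, the likelihood depends on $\theta$ only through its projection onto the span of $M'\psi_1,\dots,M'\psi_k$. The posterior is therefore $N(0,\sigma^2I)$ on a subspace of dimension at least $J-k$. By the inequalities of Anderson and Chebyshev,
\[
\mathbb P\{|\widehat\theta-\theta|^2\le\sigma^2(J-k)/2\}\le\mathbb P\{\chi^2_{J-k}\le(J-k)/2\}\le8/(J-k)<1/4 .
\]
So with probability at least $1/2$, \eqref{eq:l1} holds and $|\widehat\theta-\theta|^2\ge ck^{-1-2a}$. This gives the second term. \qed

\subsection{Proof of Corollary \ref{c:order}}

The first statement combines Theorems \ref{t:upper} and \ref{t:lower}. Put $n=p_n^{2+2a}$ and $k=p_n^\tau$ in \eqref{eq:R}. Then
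\[
\frac{R(n,k)}{p_n/n}=1+p_n^{(1+2a)(1-\tau)}+\min\Big\{p_n^{(1-2a\tau)/(1+2a)},\ p_n^{(2-4a^2-\tau)/2}\Big\}.
\]
This is bounded if $\tau\ge\tau^*$, and otherwise grows as a power of $n$. \qed

\subsection{Proof of Theorem \ref{t:smd}}

Constants lie in a multiple of $\F_1$ by \eqref{eq:ridge}, and $T^{-1}f=2f-\int f$. Hence $c\F_1\subset T\F_1\subset C\F_1$. Also $Q(h)\ge\|h-h_0\|^2/4$, and $\mathcal P$ contains the Gaussian submodel.

\textbf{Step 1: few instruments.} The estimator $\check h$ is a $k$-instrument procedure. For $d\ge8$,
\[
\frac{\log p_n^{\tau^*}}{\log n}=\frac{2d^2-9}{d(2d+3)}>\frac12+\frac2d ,
\]
because $2d^2-11d-30>0$. Since $R(n,k)$ decreases in $k$, Theorem \ref{t:lower} and the calculation for Corollary \ref{c:order} prove the claim for $k<n^{1/2+2/d}\log n$.

Assume from now on that $k\ge n^{1/2+2/d}\log n$. It suffices to prove the second statement of the theorem. Its bound is at least $cn^{-1/2}/\log^2n$, and $(d+3)/(2d+3)>1/2$.

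\textbf{Step 2: two outcomes on one design.} Let $N=\lfloor n^{1/d}\rfloor$. Draw $j$ uniformly from $\{1,\dots,N\}^d$, independently of everything else, and put $e(x)=\sqrt2\cos(2\pi j'x)$. By \eqref{eq:ridge}, $\lambda e\in\F_1$ for $\lambda=cN^{-2}$. Let $u_t=e(W_t)1\{W_t\ne X_t\}$, so that $\E[u_t\mid X_t,j]=0$. Define
\[
y^A=u+\varepsilon,\qquad y^B=\lambda e(W)+\varepsilon .
\]
For each $j$ both laws are in $\mathcal P$, with $h_0=0$ and $h_0=\lambda e$ respectively. Let $\check h^A,\check h^B$ be the two estimates, and put $\Delta=\check h^B-\check h^A\in2C_0\F_1$. Compare each estimate with the other in its own criterion \eqref{eq:smd}, and add the two inequalities. The penalties and quadratic terms cancel, leaving
\begin{equation}\label{eq:mono}
u'P_n\Delta(W)\le\lambda\,e(W)'P_n\Delta(W)+1 .
\end{equation}

\textbf{Step 3: three bounds.} With probability at least $1/2$, all of the following hold:
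\begin{align}
\sup_{f\in\F_1}\big|u'P_nf(W)-\tfrac k2\langle e,f\rangle\big|&\le C\sqrt{n\log n},\label{eq:e1}\\
\sup_{f\in\F_1}\big||f(W)|^2-n\|f\|^2\big|&\le C\sqrt{n\log n},\label{eq:e2}\\
|P_ne(W)|^2&\le Ck\log^2n .\label{eq:e3}
\end{align}
For \eqref{eq:e1}, condition on $j$, the seed and $X_1,\dots,X_n$. For a neuron $g$, write $g(W)=Tg(X)+v$. The pairs $(u_t,v_t)$ are independent, centered and bounded. By Hoeffding's inequality, it is likely that $|u'P_nTg(X)|\le C\sqrt{n\log n}$. The mean of $u'P_nv$ is ${\rm tr}(P_n)\langle e,g\rangle/2$. The Hanson--Wright inequality \citep{RV} says that a vector $\xi$ with independent, centered, bounded coordinates satisfies
\[
\mathbb P\{|\xi'P_n\xi-\E\xi'P_n\xi|>z\}\le2\exp\{-c\min(z^2/k,z)\}.
\]
Applied to $u+v$ and $u-v$, it shows that $u'P_nv$ is likely to be within $C\sqrt{n\log n}$ of its mean. A union bound over an $n^{-1}$-net of $\G_1$ and convexity give \eqref{eq:e1}.

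Hoeffding's inequality for products of two neurons in the net, together with bilinearity, gives \eqref{eq:e2}. Finally, the average of $|P_ne(W)|^2$ over $j$ is at most $kN^{-d}\|M\|_{\rm op}^2$, where $M$ is the matrix of the $N^d$ cosines evaluated at the $W_t$. Lemma \ref{l:conc}(iii) and Markov's inequality give \eqref{eq:e3}.

\textbf{Step 4: completion.} Let $\eta^2=c_1\min\{\lambda^2,k/(n\log^2n)\}$, with $c_1\le1/4$. Suppose that \eqref{eq:e1}--\eqref{eq:e3} hold and that $\|\Delta-\lambda e\|\le\eta$. Then $\langle e,\Delta\rangle\ge\lambda/2$. Since $k\lambda\ge c\sqrt n\log n$, the left side of \eqref{eq:mono} is at least $k\lambda/5$ for large $n$. Writing $\Delta=\lambda e+(\Delta-\lambda e)$, the right side is at most
\[
C\lambda^2k\log^2n+C\lambda\sqrt k\log n\,\big\{n\eta^2+C\sqrt{n\log n}\big\}^{1/2}+1\le k\lambda\{C\sqrt{c_1}+o(1)\}.
\]
For small $c_1$ this is a contradiction. Hence $\|\check h^A\|+\|\check h^B-\lambda e\|\ge\eta$ with probability at least $1/2$. For some $j$, one of the two laws therefore has $\E Q(\check h)\ge c\eta^2$. \qed

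\section{Verifying conditions for the examples in Section \ref{sec:examples}}

\subsection{Reinforcement learning: proof of Proposition \ref{p:rl}}

Assumption \ref{a:res} holds with $\mathcal R=\{2y\}\cup\{2C_1\mathcal Lg:g\in\G_1\}$ and $F=C(1+|y|)$, because $\mathcal L$ is bounded in sup norm. We have $T=I-\gamma K$, where
\[
Kh(x)=\iint p(s\mid x)\pi(u\mid s)h(s,u)\,du\,ds .
\]
Since $\F_1$ is closed, convex and symmetric, $Kh\in C_1\|h\|_\infty\F_1$ for every bounded $h$. Hence $T\HH\subset C\F_1$.

The operator $T$ is invertible on bounded functions, and its inverse has norm at most $(1-\gamma)^{-1}$. For $f\in\F_1$ we get $T^{-1}f=f+\gamma KT^{-1}f\in C\F_1$, so $\F_1\subset CT\HH$.

Finally, $K$ has a bounded kernel, so $\|Kf\|_\infty\le C\|f\|$. Thus both $T$ and $T^{-1}=I+\gamma T^{-1}K$ are bounded in $L^2$, and $Q(h)\asymp\|h-h_0\|^2$. \qed

\subsection{NPIV model: proof of Proposition \ref{p:npiv}}

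For a unit vector $v$, the variable $v'U_t$ has density $e^{-|u|}/2$. So $|W_t|$ has an exponential moment. Assumption \ref{a:res} holds with $F=C(1+|y|+|w|)$ and with $\mathcal R$ consisting of $2y$ and twice the neurons.

The image of $(v'w-b)_+$ under $T$ is $\varphi(v'x-b)$, where $\varphi(u)=u_++e^{-|u|}/2$. Since $\varphi''(u)=e^{-|u|}/2$, the third derivative has bounded variation. By \eqref{eq:ridge}, $T\HH\subset C\F_3$.

Conversely, let $\chi$ be a smooth function that equals one on $[-\sqrt d,\sqrt d]$ and is supported in $(-2\sqrt d,2\sqrt d)$. Put $f(u)=(u-b)_+^3\chi(u)$ and $\eta=f-f''$. The total variation of $\eta'$ is bounded uniformly in $|b|\le2\sqrt d$, and $\eta(u)=\int(u-s)_+\,d\eta'(s)$. Hence $\eta(v'\cdot)\in C\HH$. Taking Fourier transforms shows that $\E\eta(u+v'U_t)=f(u)$. So $T$ maps $\eta(v'\cdot)$ to $(v'x-b)_+^3$ on the cube. The set $\HH$ is compact, convex and symmetric, and $T$ is continuous into the sup norm. Therefore $\F_3\subset CT\HH$. \qed

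\begin{thebibliography}{99}

\bibitem[Ai and Chen(2003)]{AC} Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica} 71, 1795--1843.

\bibitem[Arias-Castro et~al.(2013)]{ACD} Arias-Castro, E., Cand\`es, E.~J. and Davenport, M.~A. (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Transactions on Information Theory} 59, 472--481.

\bibitem[Arias-Castro and Eldar(2011)]{AE} Arias-Castro, E. and Eldar, Y.~C. (2011). Noise folding in compressed sensing. \emph{IEEE Signal Processing Letters} 18, 478--481.

\bibitem[Barron(1993)]{Bar} Barron, A.~R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.

\bibitem[Berbee(1979)]{Ber} Berbee, H.~C.~P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.

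\bibitem[Cand\`es and Davenport(2013)]{CD} Cand\`es, E.~J. and Davenport, M.~A. (2013). How well can we estimate a sparse vector? \emph{Applied and Computational Harmonic Analysis} 34, 317--323.

\bibitem[Chen, Chen and Tamer(2023)]{CCT} Chen, J., Chen, X. and Tamer, E. (2023). Efficient estimation of average derivatives in NPIV models: simulation comparisons of neural network estimators. \emph{Journal of Econometrics} 235, 1848--1875.

\bibitem[Chen, Liao and Wang(2023)]{CLW} Chen, X., Liao, Y. and Wang, W. (2023). Inference on time series nonparametric conditional moment restrictions using general sieves. arXiv preprint.

\bibitem[Chen and Pouzo(2012)]{CP} Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \emph{Econometrica} 80, 277--321.

\bibitem[Chen and Reiss(2011)]{CR} Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.

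\bibitem[Dikkala et~al.(2020)]{DLMS} Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Donoho(2006)]{Don} Donoho, D.~L. (2006). Compressed sensing. \emph{IEEE Transactions on Information Theory} 52, 1289--1306.

\bibitem[Heinrich(1992)]{Hei} Heinrich, S. (1992). Lower bounds for the complexity of Monte Carlo function approximation. \emph{Journal of Complexity} 8, 277--300.

\bibitem[Kim et~al.(2025)]{Kim} Kim, J., Meunier, D., Gretton, A., Suzuki, T. and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.

\bibitem[Liaw et~al.(2017)]{LMPV} Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, 277--299. Springer.

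\bibitem[Parhi and Nowak(2023)]{PN} Parhi, R. and Nowak, R.~D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Transactions on Information Theory} 69, 1125--1140.

\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.

\bibitem[Siegel and Xu(2024)]{SX} Siegel, J.~W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics} 24, 481--537.

\bibitem[Tropp(2015)]{Tro} Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 1--230.

\bibitem[Tsaig and Donoho(2006)]{TD} Tsaig, Y. and Donoho, D.~L. (2006). Extensions of compressed sensing. \emph{Signal Processing} 86, 549--571.

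\bibitem[Yang et~al.(2017)]{YPW} Yang, Y., Pilanci, M. and Wainwright, M.~J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Annals of Statistics} 45, 991--1023.

\end{thebibliography}

\end{document}
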